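# Upload Cost and Coefficient Leakage of Single-Server Private Information Retrieval with Private Coded Side Information over Large Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Private Information Retrieval with Private Coded Side Information (PIR-PCSI), a user knows one linear combination of $M$ out of $K$ messages, with secret coefficients in $\mathbb F_q$. The user retrieves a message while hiding both its index and the support of the combination. Capacity-achieving protocols adapt the query to the coefficients. We ask how long the query must be, and how much of the secret it must disclose, to save a given amount of download. We consider zero-error protocols, linear or not, with any message length and with queries independent of the message contents.

Let $q=p^n$ with $n\to\infty$. For demands outside the support, we determine the optimal tradeoff between download, upload and leakage. Downloading $K-r$ messages, for $r=1,\dots,M$, requires an upload of $r-1$ field symbols and a leakage of $(r-1)(K-M+r)/K$ symbols, and one protocol attains both. For demands inside the support and even $n$, we determine the optimal tradeoff between download and upload. For demands outside the support, we also show that leakage-free protocols save at most $1+o(1)$ messages as $q\to\infty$ through arbitrary fields. This closes a gap left by Lu and Jafar. The converses use the method of multiplicities.

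## I. Introduction

A user who retrieves one of $K$ messages from a single server with information-theoretic privacy must download the whole database, unless the user has side information. Kadhe et al. [1] showed that $M$ known messages, whose identities must also stay private, reduce the download to $K-M$ messages. Their server returns fixed parities of a maximum-distance-separable code, so no query is needed.

Heidarzadeh, Kazemi and Sprintson [2], [3] introduced the PIR-PCSI problem, where the user knows only one random linear combination of $M$ messages. For demands outside the support (Model I), they attained the same download $K-M$ with a Generalized Reed–Solomon (GRS) code built from the user's coefficients. For demands inside the support (Model II), they attained $K-M+1$. Lu and Jafar [4] showed that the optimum for Model II over all fields is $\min\{K/2,K-M+1\}$.

Lu and Jafar also studied protocols that keep the coefficients completely private. The optimal download in Model II is then $K-K/M$. In Model I they showed that $K-1$ suffices, and for $M>K/2$ they left open whether any field requires this much [4, Theorems 6 and 9].

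Thus one combination can replace $M$ messages, but the user has to tell the server something about it. Once the demand and the support are known, the query of [2] determines the coefficient vector up to a scalar. In this work we ask what each saved message costs in upload and in secrecy. The answer is least clear for long messages, where one query acts on arbitrarily many symbols and its cost might be amortized.

The effect of coefficient leakage on reusing side information is noted in [4], and reusable uncoded side information is studied in [5]. The upload cost of multi-server PIR is studied in [6], and leakage of the demand index in [7]. To our knowledge, only the unconstrained and the leakage-free extremes of our question have been considered.

### A. Main Contributions

Over $\mathbb F_{p^n}$ with $n\to\infty$, we characterize the download–upload–leakage tradeoff of Model I and, for even $n$, the download–upload tradeoff of Model II. Messages of $M$ symbols suffice to attain both, so longer messages give no further gain.

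Two further results for Model I hold as $q\to\infty$ through arbitrary fields, including prime fields. A query of $k$ field symbols saves $\min\{k+1,M\}$ messages at best, and a leakage-free query saves one.

The main tool is a rank function that measures what a *fractional* number of generic linear combinations reveals about a set of databases. We analyze it with Dvir's polynomial method [8], in the form with multiplicities due to Dvir, Kopparty, Saraf and Sudan [9]. Its simplest case is close to the analysis of mergers in [9] and to the finite-field entropy inequality of Green and Ruzsa [10]. For one-symbol messages, it is related to exceptional set estimates for projections [11].

## II. Problem Formulation

Let $q=p^n$ with $p$ prime, and let $[K]=\{1,\dots,K\}$. Logarithms and entropies are to base $q$ unless indicated otherwise. Constants in $O(\cdot)$ depend only on $K$. Random variables are in boldface.

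The server stores $K$ independent uniform messages $\mathbf X_i\in\mathbb F_q^m$, which are the columns of an $m\times K$ matrix $\mathbf X$. For $S\subseteq[K]$ and $c\in\mathbb F_q^S$, write $Xc=\sum_{i\in S}c_iX_i$.

The user has a demand index $W$, a support $S$ of size $M$, a coefficient vector $C$, and the side information $XC$. The pair $(\mathbf W,\mathbf S)$ is uniform over the *admissible* pairs, which are as follows.

*Model I:* $W\notin S$, where $1\le M\le K-1$.

*Model II:* $W\in S$, where $2\le M\le K$.

Given $(W,S)$, the vector $\mathbf C$ is uniform over $(\mathbb F_q^\times)^S$.

The user sends a query $\mathbf Q$, a randomized function of $(\mathbf W,\mathbf S,\mathbf C)$ with finitely many values. As in [3], [4], the tuple $(\mathbf W,\mathbf S,\mathbf C,\mathbf Q)$ is independent of $\mathbf X$. The server returns $\mathbf A=A_{\mathbf Q}(\mathbf X)$, where the functions $A_Q$ are arbitrary. A *PIR-PCSI–I* or *PIR-PCSI–II protocol* must satisfy two conditions.

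- *Privacy:* $\mathbf Q$ is independent of $(\mathbf W,\mathbf S)$.
- *Recoverability:* $H(\mathbf X_{\mathbf W}\mid \mathbf A,\mathbf Q,\mathbf X\mathbf C,\mathbf W,\mathbf S,\mathbf C)=0$.

The *saving*, *upload cost* and *leakage* of a protocol are
$$\Delta=K-\frac{H(\mathbf A\mid\mathbf Q)}{m},\qquad U=H(\mathbf Q),\qquad \Lambda=I(\mathbf C;\mathbf Q\mid \mathbf W,\mathbf S).$$
The download is $K-\Delta$ messages, and the rate is $(K-\Delta)^{-1}$. Note that $\Delta$ is measured in messages, whereas $U$ and $\Lambda$ are measured in single field symbols.

By privacy, $\Lambda=I(\mathbf W,\mathbf S,\mathbf C;\mathbf Q)$. Hence $\Lambda=0$ is the private-coefficient condition of [4].

## III. Main Results

Theorems 1 and 2 concern Model I and are proved in Section IV. Theorem 3 concerns Model II and is proved in Section V. The error term
$$\eta=\frac1n+O\!\left(\frac1{\log_2q}\right)$$
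does not depend on $m$, and it tends to zero as $n\to\infty$.

Let $\lambda$ be the function on $(-\infty,M]$ that vanishes on $(-\infty,1]$, is linear between consecutive integers, and satisfies
$$\lambda(r)=\frac{(r-1)(K-M+r)}{K},\qquad r=1,\dots,M.$$
Its slope on $[r,r+1]$ is $(K-M+2r)/K$, so it is convex and nondecreasing.

**Theorem 1.** *Every PIR-PCSI–I protocol satisfies*
$$\Delta\le M,\qquad U\ge\Delta-1-\eta,\qquad \Lambda\ge\lambda(\Delta-\eta).$$
*If $q>3K$, then for every real $\Delta_0\in[1,M]$ there is a linear PIR-PCSI–I protocol with*
$$\Delta\ge\Delta_0-O(1/q),\quad U\le\Delta_0-1+O(1/\log_2q),\quad \Lambda\le\lambda(\Delta_0)+O(1/\log_2q).$$

The converse shows that a query with a large saving must disclose much about $C$ for many pairs $(W,S)$ (Section IV-A). Achievability uses a GRS code on a random subset of the messages, with multipliers given by a polynomial of low degree (Section IV-B).

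**Remark 1.** The optimal leakage is strictly below the line joining the two extremes whenever $M\ge3$ and $1<\Delta_0<M$. For $K=10$ and $M=9$, a saving of five messages needs a leakage of $2.4$ symbols, while time-sharing between the extremes leaks $4$.

**Theorem 2.** *In Model I, the following hold over arbitrary finite fields.*

*(i) Every protocol with $\Lambda=0$ has $\Delta\le1+O(1/\log_2q)$.*

*(ii) For each integer $k\ge0$, the supremum of $\Delta$ over all $m$ and all protocols with at most $q^k$ possible queries tends to $\min\{k+1,M\}$ as $q\to\infty$.*

**Remark 2.** Lu and Jafar [4, Theorem 9] proved that the infimum over fields of the Model I capacity with private coefficients is at least $(K-1)^{-1}$. For $M>K/2$, their upper bound is the smaller of $(K-2)^{-1}$ and $(K-\frac{M}{K-M})^{-1}$. Theorem 2(i) shows that the infimum equals $(K-1)^{-1}$ for all $1\le M\le K-1$.

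Some dependence on $q$ is necessary in Theorem 2(i). Over $\mathbb F_2$ there is no secret to leak, and a saving of $M/(K-M)$ is achievable [4, Theorem 8].

For Model II, let $\psi$ be the piecewise linear function through the points
$$\left(0,\frac KM\right),\qquad\left(\frac M2-1,\frac K2\right),\qquad\left(M-2,\ \max\Big\{\frac K2,M-1\Big\}\right)$$
that is constant on $[M-2,\infty)$. It is concave and nondecreasing.

**Theorem 3.** *Every PIR-PCSI–II protocol satisfies $\Delta\le\psi(U+\eta)$. If $n$ is even and $q>3K$, then for every $U_0\ge0$ there is a PIR-PCSI–II protocol with*
$$U\le U_0+O(1/\log_2q),\qquad\Delta\ge\psi(U_0)-O(q^{-1/2}).$$

**Remark 3.** Each of the first $M/2-1$ uploaded symbols saves $K/M$ messages in Model II. In Model I, an uploaded symbol saves only one.

**Remark 4.** Over large prime fields $\eta$ is close to $1$, and we do not determine the exact curves of Theorems 1 and 3 there. We also do not determine the optimal leakage in Model II.

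## IV. The PIR-PCSI–I Problem

### A. Converse for Theorems 1 and 2

Lemmas 1–4 apply to both models. For a nonempty set $V\subseteq\mathbb F_q^{m\times K}$, define $d(V)=m^{-1}\log|V|$ and
$$E_V(W,S)=\{c\in\mathbb F_q^S:\ X_W\text{ is a function of }Xc\text{ for }X\in V\}.$$
Replacing $V$ by a subset can only enlarge $E_V(W,S)$.

Fix a protocol and a query $Q$ with probability $P(Q)>0$. Let $V_Q$ be a largest set of databases on which $A_Q$ is constant. By privacy, $Q$ has probability $P(Q)$ under every admissible pair. Let $\ell_Q(W,S)$ be the relative entropy of the law of $\mathbf C$ given $(Q,W,S)$ with respect to the uniform law on $(\mathbb F_q^\times)^S$.

The following is a quantitative form of [2, Lemma 1].

**Lemma 1.** *We have $\Delta\le\mathbb E\,d(V_{\mathbf Q})$ and $\Lambda=\mathbb E\,\ell_{\mathbf Q}(\mathbf W,\mathbf S)$. For every $Q$ and every admissible pair,*
$$0\le\ell_Q(W,S)\le\log\frac1{P(Q)},$$
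*and $E_{V_Q}(W,S)$ contains at least $2^{-M}q^{M-\ell_Q(W,S)}$ vectors with no zero entry.*

*Proof:* Given $Q$, each answer has probability at most $|V_Q|q^{-mK}$. Thus $H(\mathbf A\mid \mathbf Q=Q)\ge m(K-d(V_Q))$. The formula for $\Lambda$ is the definition of conditional mutual information.

The ratio of the posterior to the prior of $C$ equals $P(Q\mid W,S,C)/P(Q)\le1/P(Q)$, which bounds $\ell_Q$. Finally, the posterior has entropy $M\log(q-1)-\ell_Q(W,S)$. Its support therefore has at least $(q-1)^Mq^{-\ell_Q(W,S)}$ elements, and it lies in $E_{V_Q}(W,S)$ by recoverability. ∎

Fix a multiple $x$ of $1/n$ with $0\le x\le M$, and an integer $\gamma\ge2$. Call $(W,S)$ *cheap* for $V$ if
$$|E_V(W,S)|\ge q^{M-x}/\gamma.$$
By Lemma 1, when $\gamma=2^M$, every pair with $\ell_Q(W,S)\le x$ is cheap for $V_Q$.

The idea of the proof is that the same $x+1$ generic combinations should reveal the demands of many cheap pairs at once. We now give this a meaning when $x$ is not an integer.

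Put $u=\lfloor x\rfloor+1$, $s=q^{u-x}$ and $N=(u+2)m$. Then $s$ is a power of $p$ that divides $q$. Arrange $N$ variables in $u+2$ blocks of size $m$. Let $\mathcal M$ be the set of monomials in which every exponent is

- less than $q$ in blocks $1,\dots,u-1$;
- less than $s$ in block $u$;
- less than $q/s$ in blocks $u+1$ and $u+2$.

Thus $|\mathcal M|=(q^{u+1}/s)^m=q^{m(x+1)}$.

For $R\subseteq[K]$, let $T=(T_1,\dots,T_{u+1})$ consist of vectors of indeterminates indexed by $R$, and let $t$ be one more indeterminate. Define
$$y(X)=\big(XT_1,\dots,XT_{u-1},\ X(T_u+tT_{u+1}),\ (XT_u)^s,\ (XT_{u+1})^s\big),$$
with powers taken entrywise. Let $G_R(V)$ be the rank over $\mathbb F_q(T,t)$ of the matrix
$$\big[\mu(y(X))\big]_{\mu\in\mathcal M,\ X\in V}.\tag{1}$$

For values $\tau,\theta$ over $\mathbb F_q$, write $G_R(V;\tau)$ for the rank after substituting $T=\tau$, and $G_R(V;\tau,\theta)$ for the rank after also substituting $t=\theta$. Substitution cannot increase rank.

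**Lemma 2.** *The following hold.*

*(a) $1\le G_R(V)\le q^{m(x+1)}$.*

*(b) If $S\subseteq R$, then $G_S(V)\le G_R(V)$. Equality holds if $X_{R\setminus S}$ is constant on $V$.*

*(c) At $(\tau,\theta)$, the row space of (1) contains every $\mathbb F_q$-valued function on $V$ that depends only on*
$$y'(X)=\big(X\tau_1,\dots,X\tau_{u-1},X(\tau_u+\theta\tau_{u+1})\big).$$

*(d) If $I\subseteq R$, $|I|\le u$, and $X\mapsto X_I$ is injective on $V$, then $G_R(V)=|V|$.*

*Proof:* The matrix has $|\mathcal M|$ rows, one of which is all ones. This gives (a).

For (b), setting the indeterminates indexed by $R\setminus S$ to zero gives the inequality. Suppose $X_{R\setminus S}$ is constant. Since the $s$th power is additive, the vectors $y(X)$ for $R$ and for $S$ differ by a translation that does not depend on $X$. The span of $\mathcal M$ is invariant under translations, so the ranks agree.

For (c), every function of $y'$ is a polynomial with individual degrees less than $q$. Let $w$ be an entry of block $u$ of $y$, and let $w',w''$ be the corresponding entries of the last two blocks. Write an exponent $e<q$ as $e_0+se_1$ with $e_0<s$ and $e_1<q/s$. Then
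$$w^e=w^{e_0}(w'+\theta^sw'')^{e_1}.$$
Expanding this identity uses only exponents allowed in $\mathcal M$.

For (d), take $\theta=0$ and include the unit vectors indexed by $I$ among $\tau_1,\dots,\tau_u$. Then $y'$ is injective, so by (c) the row space contains all functions on $V$. ∎

We use the following fact [9, Lemma 8]. If $f$ is a nonzero polynomial in $\nu$ variables and $J$ is a finite subset of the field, then the orders of vanishing of $f$ at the points of $J^\nu$ sum to at most $(\deg f)|J|^{\nu-1}$.

**Lemma 3.** *Let $y_v\in\mathbb F_q[\xi_1,\dots,\xi_\nu]^N$ for $v$ in a finite set. Suppose the entries of $\Phi=[\mu(y_v)]_{\mu\in\mathcal M,v}$ have total degree at most $D$. Let $\rho$ be the rank of $\Phi$, and let $\rho(\alpha)$ be its rank at $\xi=\alpha$. Let $J\subseteq\mathbb F_q$ and $\Omega\subseteq J^\nu$ satisfy $|\Omega|\ge\delta|J|^\nu>0$. Then, for every positive integer $a\ge2D/(\delta|J|)$,*
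$$\rho\le2\binom{N+a}{N}\frac1{|\Omega|}\sum_{\alpha\in\Omega}\rho(\alpha).$$

*Proof:* Put $\beta=\binom{N+a}N$, and let $f$ be a nonzero $\rho\times\rho$ minor of $\Phi$. Then $\deg f\le\rho D$. For $\alpha\in\Omega$, expand
$$\mu(y_v(\xi))=\sum_{i\in\mathbb Z_{\ge0}^N}\mu^{(i)}(y_v(\alpha))\,\big(y_v(\xi)-y_v(\alpha)\big)^i,$$
where $\mu^{(i)}$ is a Hasse derivative.

Each $\mu^{(i)}$ is a scalar multiple of a monomial in $\mathcal M$, and the second factor only rescales columns. So for each $i$, the summands form a matrix of rank at most $\rho(\alpha)$. Separating the terms with $|i|<a$, we obtain $\Phi=\Phi_0+\Phi_1$. Here $\Phi_0$ is a polynomial matrix of rank at most $\beta\rho(\alpha)$, and all entries of $\Phi_1$ vanish to order at least $a$ at $\alpha$.

Expand $f$ multilinearly in its columns. A nonzero term takes at most $\beta\rho(\alpha)$ columns from $\Phi_0$. Hence $f$ vanishes at $\alpha$ to order at least $a(\rho-\beta\rho(\alpha))$. It follows that
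$$a\sum_{\alpha\in\Omega}\big(\rho-\beta\rho(\alpha)\big)\le\rho D|J|^{\nu-1}\le\frac{a\rho|\Omega|}2,$$
which is the claim. ∎

The next lemma is the main step. It shows that splitting $V$ according to a cheap demand hardly increases the total rank.

**Lemma 4.** *Let $(W,S)$ be cheap for $V$, and let $R$ be $S$ or $S\cup\{W\}$. Let $V_z$ range over the nonempty sets $\{X\in V:X_W=z\}$. Then, with $\kappa=23(K+3)$,*
$$\sum_zG_R(V_z)\le\gamma^{\kappa m}\,G_R(V).$$

*Proof:* By Lemma 2(b), it suffices to treat $R=S$.

*Many substitutions reveal the demand.* Since $q^{M-x}$ is an integer, we can choose $E\subseteq E_V(W,S)$ such that $\sigma=|E|q^{u-M}$ lies in $[s/\gamma,s]$. For uniformly random $\tau$, the $q^u$ points
$$b_1\tau_1+\dots+b_{u-1}\tau_{u-1}+\tau_u+\theta\tau_{u+1},\qquad (b,\theta)\in\mathbb F_q^{u-1}\times\mathbb F_q,$$
are uniform and pairwise independent in $\mathbb F_q^S$. Let $Z_\theta$ count the $b$ for which this point lies in $E$, and let $J(\tau)=\{\theta:Z_\theta>0\}$.

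We have $\mathbb EZ_\theta=\sigma/q\le1$ and $\mathbb EZ_\theta^2\le2\sigma/q$. By Cauchy–Schwarz, $\mathbb P(Z_\theta>0)\ge\sigma/(2q)$. Therefore
$$\mathbb E|J(\tau)|\ge\frac\sigma2,\qquad \mathbb E|J(\tau)|^2\le\mathbb E\Big(\sum_\theta Z_\theta\Big)^2\le\sigma+\sigma^2\le2\gamma\sigma^2.$$
By the Paley–Zygmund inequality, the set $\mathcal T=\{\tau:|J(\tau)|\ge s/(4\gamma)\}$ has density at least $1/(32\gamma)$.

*One of these substitutions nearly preserves the total rank.* Put $a=128\gamma N$ and $\beta=\binom{N+a}N$. The entries of (1) have total degree at most $(u+3)mq\le2Nq$. Lemma 3 with $\xi=(T,t)$, $J=\mathbb F_q$ and $\Omega=\mathcal T\times\mathbb F_q$, together with $G_S(V_z;\tau,\theta)\le G_S(V_z;\tau)$, gives
$$G_S(V_z)\le\frac{2\beta}{|\mathcal T|}\sum_{\tau\in\mathcal T}G_S(V_z;\tau).$$

For fixed $\tau\in\mathcal T$, the entries have degree at most $ms$ in $t$, because only block $u$ involves $t$. Lemma 3 with $\xi=t$ and $\Omega=J=J(\tau)$ gives
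$$G_S(V_z;\tau)\le\frac{2\beta}{|J(\tau)|}\sum_{\theta\in J(\tau)}G_S(V_z;\tau,\theta).$$
Summing over $z$, we find $\tau$ and $\theta\in J(\tau)$ with
$$\sum_zG_S(V_z)\le4\beta^2\sum_zG_S(V_z;\tau,\theta).\tag{2}$$

*The total rank at this substitution is small.* Let $\mathcal E\subseteq\mathbb F_q^V$ be the row space of (1) at $(\tau,\theta)$. Since $\theta\in J(\tau)$, the vector $y'(X)$ determines $Xc$ for some $c\in E$, and so it determines $X_W$ on $V$. By Lemma 2(c), each indicator function $1_{V_z}$ belongs to $\mathcal E$. Thus the space $\bigoplus_z1_{V_z}\mathcal E$, of dimension $\sum_zG_S(V_z;\tau,\theta)$, lies in the span of the pointwise products of two elements of $\mathcal E$.

Let $b_j\in\{q,s,q/s\}$ be the exponent bound for the $j$th variable. A product of two monomials of $\mathcal M$ equals a monomial of $\mathcal M$ times one of the $2^N$ monomials $\prod_jy_j^{\epsilon_jb_j}$, where $\epsilon_j\in\{0,1\}$. Hence
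$$\sum_zG_S(V_z;\tau,\theta)\le2^N\dim\mathcal E\le2^NG_S(V).\tag{3}$$

Finally, $\beta\le(e(1+128\gamma))^N\le\gamma^{10N}$ and $N\le(K+3)m$. So $4\beta^22^N\le\gamma^{\kappa m}$, and (2) and (3) give the result. ∎

We now specialize to Model I. Given an admissible pair $(W,S)$, put $R=S\cup\{W\}$, and define $K$ admissible pairs $(j,S_j)$ by
$$S_j=\begin{cases}R\setminus\{j\},&j\in R,\\ S,&j\notin R.\end{cases}$$

**Lemma 5.** *In Model I, $d(V_Q)\le M$. If at least $M-u$ of the pairs $(j,S_j)$ are cheap for $V_Q$, then*
$$d(V_Q)\le x+1+\kappa K\log\gamma.$$

*Proof:* By Lemma 1, the set $E_{V_Q}$ of every admissible pair is nonempty. Thus any $M$ messages determine all the others on $V_Q$, and $d(V_Q)\le M$.

Let $\Gamma$ be the set of $j$ for which $(j,S_j)$ is cheap. These pairs remain cheap for all subsets of $V_Q$. First split $V_Q$ successively according to $X_j$ for $j\in\Gamma\cap R$, applying Lemma 4 to $G_R$. Then replace $G_R$ by $G_S\le G_R$ on every part. Finally, split according to $X_j$ for $j\in\Gamma\setminus R$, applying Lemma 4 to $G_S$. The resulting parts $V'$ satisfy
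$$\sum_{V'}G_S(V')\le\gamma^{\kappa Km}G_R(V_Q)\le\gamma^{\kappa Km}q^{m(x+1)}.$$

Choose $I\subseteq S\setminus\Gamma$ of size $\max\{0,M-|\Gamma|\}\le u$. Since $|\Gamma\cup I|\ge M$, the map $X\mapsto X_I$ is injective on each $V'$. By Lemma 2(d), the left side equals $|V_Q|$. ∎

*Proof of the converse for Theorem 1:* Take $\gamma=2^M$, $\varepsilon=\kappa K\log\gamma$ and $\eta=1/n+\varepsilon$. Lemmas 1 and 5 give $\Delta\le M$. Fix $Q$ and put $d=d(V_Q)$. We claim that
$$\log\frac1{P(Q)}\ge d-1-\eta,\qquad \mathbb E\,\ell_Q(\mathbf W,\mathbf S)\ge\lambda(d-\eta).\tag{4}$$

Both inequalities are trivial if $d\le1+\varepsilon$. Otherwise, let $x$ be the largest multiple of $1/n$ with $x+1+\varepsilon<d$. Then $0\le x<M-1$ and $x\ge d-1-\eta$.

By Lemma 5, for every $(W,S)$, at most $M-u-1$ of the pairs $(j,S_j)$ are cheap. Hence at least $K-M+u+1$ of them have $\ell_Q(j,S_j)>x$. With Lemma 1, this proves the first inequality in (4).

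Now choose $(W,S)$ and $j\in[K]$ uniformly and independently. The law of $(j,S_j)$ is invariant under permutations of $[K]$, so it is uniform over the admissible pairs. Consequently,
$$\mathbb E\,\ell_Q(\mathbf W,\mathbf S)\ge\frac{x(K-M+u+1)}K\ge\lambda(x+1)\ge\lambda(d-\eta).$$
The middle inequality holds because the linear function $r\mapsto(r-1)(K-M+u+1)/K$ dominates $\lambda$ at both ends of $[u,u+1]$, an interval that contains $x+1$.

This proves (4). Averaging over $Q$, and using Lemma 1 and the convexity and monotonicity of $\lambda$, completes the proof. ∎

*Proof of the converse for Theorem 2:* If $\Lambda=0$, then every $\ell_Q(W,S)$ is zero. All pairs are then cheap with $x=0$ and $\gamma=2^M$, and Lemmas 1 and 5 give (i).

For (ii), since $\Delta\le M$, we may assume $k\le M-1$. Put $\gamma_0=\lceil\log_2q\rceil$. The queries with $P(Q)<q^{-k}/\gamma_0$ have total probability at most $1/\gamma_0$. For every other query, all pairs are cheap with $x=k$ and $\gamma=2^M\gamma_0$. Therefore
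$$\Delta\le k+1+\kappa K\log(2^M\gamma_0)+M/\gamma_0=k+1+o(1).\qquad∎$$

### B. Achievability for Theorems 1 and 2

Assume $q>3K$, and fix distinct $\omega_1,\dots,\omega_K\in\mathbb F_q$.

In all our protocols, the query specifies an additive subgroup $V$ of $\mathbb F_q^{m\times K}$, and the answer is the coset $X+V$. This saves $d(V)$ messages. The demand is recoverable provided that
$$Z\in V,\ ZC=0\quad\Longrightarrow\quad Z_W=0.\tag{5}$$
A query containing the symbol $\perp$ requests the whole database.

The endpoint $\Delta=1$, $\Lambda=0$ is known from [4], and it can be attained with a constant query. Take $m=M$ and $\mathbf a_i=(1,\omega_i,\dots,\omega_i^{M-1})^{\mathsf T}$, and let
$$V=\{(f(\omega_i)\mathbf a_i)_{i\in[K]}:\deg f<M\}.$$
Then $d(V)=1$. Any $M$ of the vectors $\mathbf a_i$ are independent, so $ZC=0$ forces $f$ to have $M$ roots. Hence $Z=0$, and (5) holds.

Now let $m=1$, $2\le r\le M$ and $K-M+r\le b\le K$. Let $\mathcal G$ be the set of monic polynomials of degree $r-1$ with no root among the $\omega_i$. Then
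$$(1-K/q)\,q^{r-1}\le|\mathcal G|<q^{r-1}.$$

For a set $B\subseteq[K]$ of size $b$, consider the bilinear form
$$F_C(f,g)=\sum_{i\in S\cap B}c_if(\omega_i)g(\omega_i)$$
on polynomials of degree less than $r$. Say that $C$ *selects* $g\in\mathcal G$ if $F_C$ is nondegenerate and there is a scalar $\phi$ such that
$$F_C(f,g)=\phi f(\omega_W)\quad\text{for all }f\text{ with }\deg f<r.\tag{6}$$
Nondegeneracy implies that $\phi\ne0$ and that $C$ selects at most one $g$. Let $\pi_g$ be the probability that $\mathbf C$ selects $g$, given $W,S,B$.

**Lemma 6.** *For every $g\in\mathcal G$, we have $\pi_g\ge\pi$, where $\pi=(1-2M/q)\,q^{1-r}$.*

*Proof:* Let $k=|S\cap B|$, so that $r\le k\le M$. The linear map $c\mapsto F_c(\cdot,g)$ on $\mathbb F_q^{S\cap B}$ has rank $r$. Hence the vectors that satisfy (6) for some $\phi$ form a subspace $\mathcal L$ of dimension $k-r+1$.

Since $W\notin S$, Lagrange interpolation on any $r$-subset of $S\cap B$ gives a vector $c\in\mathcal L$ with exactly that support. For this vector, $F_c$ is nondegenerate. Thus $\det F_c$ and all the coordinates $c_i$ are nonzero polynomials on $\mathcal L$.

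Their product has degree at most $2M$. By the Schwartz–Zippel lemma, it is nonzero at $(1-2M/q)q^{k-r+1}$ or more points of $\mathcal L$. Dividing by $(q-1)^k\le q^k$ proves the lemma. ∎

**Subset GRS Code Protocol:**

*Step 1:* The user draws a uniformly random $b$-subset $B\subseteq[K]$, independently of $(W,S,C)$.

*Step 2:* If $W\in B$ and $C$ selects $g$, the user sends $(B,g)$ with probability $\pi/\pi_g$. If $W\notin B$, the user ignores $C$ and sends each $(B,g)$, $g\in\mathcal G$, with probability $\pi$. In all remaining cases, the user sends $(B,\perp)$.

*Step 3:* On receiving $(B,g)$, the server returns $X+V$, where $V$ is the $r$-dimensional space of vectors $Z$ with
$$Z_i=f(\omega_i)g(\omega_i)\ \ (i\in B),\qquad Z_i=0\ \ (i\notin B),\qquad \deg f<r.$$

*Step 4:* The user finds any $X'$ in the returned coset with $X'C=XC$, and outputs $X'_W$.

**Lemma 7.** *The Subset GRS Code protocol is a PIR-PCSI–I protocol with*
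$$\Delta\ge r-O(1/q),\quad U\le r-1+O(1/\log_2q),\quad \Lambda\le\frac bK(r-1)+O(1/\log_2q).$$

*Proof:* If $W\notin B$, then (5) is immediate. If $W\in B$, then $ZC=\phi f(\omega_W)$ with $\phi\ne0$, which also gives (5).

Given $(W,S,B)$, every $g\in\mathcal G$ is sent with probability exactly $\pi$. So the query is independent of $(\mathbf W,\mathbf S)$. The symbol $\perp$ has probability $1-\pi|\mathcal G|\le3K/q$, which gives the saving. There are at most $2^Kq^{r-1}$ queries, which bounds $U$.

The set $B$ carries no information about $C$. Given $(W,S,B)$, the rest of the query is independent of $\mathbf C$ when $W\notin B$, and has entropy at most $r-1$ otherwise. Since $\mathbb P(\mathbf W\in\mathbf B)=b/K$, the bound on $\Lambda$ follows. ∎

Taking $b=K-M+r$ attains the remaining integer points of Theorem 1. The protocol extends to $m=M$ by using the same query on every row. For other values of $\Delta_0$, the user chooses between the two adjacent integer points with an independent coin and includes the outcome in the query. This averages $\Delta$, $\Lambda$ and $U$, with an additional upload of at most $\log 2$.

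For Theorem 2(ii), use the constant query if $k=0$ or $M=1$. Otherwise, take $b=K$ and $r=\min\{k+1,M\}$. There are then $|\mathcal G|+1\le q^k$ possible queries.

## V. The PIR-PCSI–II Problem

### A. Converse for Theorem 3

**Lemma 8.** *In Model II, every query satisfies $d(V_Q)\le\psi\big(\log\frac1{P(Q)}+\eta\big)$.*

*Proof:* Put $\ell=\log(1/P(Q))$. Let $X$ be uniform on $V_Q$, and let $h$ denote entropy under this law, divided by $m$. We first show that
$$h(X_S)\le1+\ell+\eta\quad\text{for every }M\text{-set }S.\tag{7}$$

Let $x$ be the least multiple of $1/n$ with $x\ge\ell$. If $x>M$, then (7) is trivial. Otherwise, with $\gamma=2^M$, every pair $(W,S)$ with $W\in S$ is cheap. Split $V_Q$ successively according to all $X_W$, $W\in S$. By Lemmas 2(a) and 4, the number of parts is at most $\gamma^{\kappa Km}q^{m(x+1)}$. This is the number of values of $X_S$, and (7) follows.

The remaining inequalities do not involve $\ell$. By themselves they recover the bound $\max\{K/2,M-1\}$ of [3], [4].

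For distinct $W,j\in S$, Lemma 1 provides $c\in E_{V_Q}(W,S)$ with no zero entry. Then
$$1\ge h(Xc)=h(X_W)+h(Xc\mid X_W)\ge h(X_W)+h(X_j\mid X_{S\setminus\{j\}}).\tag{8}$$

Let $f_k$ be the average of $h(X_I)$ over all $k$-sets $I$, and put $e_k=f_k-f_{k-1}$. By submodularity, $e_1\ge\dots\ge e_K\ge0$. Averaging (8) gives $e_1+e_M\le1$. Hence
$$Me_M\le f_M\le(M-1)e_1+e_M\le M-1-(M-2)e_M.$$
So $(f_M,e_M)$ lies in the triangle with vertices $(0,0)$, $(M/2,1/2)$ and $(M-1,0)$.

Extend $\psi$ to $[-1,0]$ by $\psi(U)=K(1+U)/M$. It remains concave and nondecreasing. The concave function
$$(f,e)\mapsto\psi(f-1)-f-(K-M)e$$
is nonnegative at the three vertices, and so on the whole triangle. Together with (7), this gives
$$d(V_Q)=f_K\le f_M+(K-M)e_M\le\psi(f_M-1)\le\psi(\ell+\eta).\qquad∎$$

Lemma 1 and Jensen's inequality now give $\Delta\le\psi(U+\eta)$.

### B. Achievability for Theorem 3

By time-sharing as in Section IV-B, it suffices to attain the points
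$$(U,\Delta)=(0,K/M),\qquad(M/2-1,K/2),\qquad(M-2,M-1)$$
within the stated errors. These three savings are known from [2], [4]. We need to attain them with the stated upload.

For the first point, take $m=M$ and the constant query $V=\prod_i\mathbb F_q\mathbf a_i$. Then $d(V)=K/M$, and (5) holds because any $M$ of the $\mathbf a_i$ are independent. This also settles $M=2$, so assume $M\ge3$ and take $m=1$.

**Modified Subset GRS Code Protocol:** The user runs the protocol of Section IV-B for the support $S\setminus\{W\}$, with $r=M-1$ and $b=K$. If the resulting $g$ satisfies $\phi+c_Wg(\omega_W)=0$, the user sends $\perp$ instead. Decoding uses the full side information $XC$.

The last protocol uses the subfield alignment of Lu and Jafar [4], with the directions generated from a short seed. Let $n$ be even and $\nu=\sqrt q+1$. Fix a surjective homomorphism $\chi:\mathbb F_q^\times\to\mathbb Z_\nu$ with kernel $\mathbb F_{\sqrt q}^\times$, and put $b_0=\prod_{1\le i<j\le K}(j-i)$.

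A *seed* consists of a polynomial $\wp$ over $\mathbb Z_\nu$ of degree at most $M-2$ and offsets $o_1,\dots,o_K\in\{0,\dots,b_0-1\}$. It defines $\alpha_i=\wp(i)+o_i\in\mathbb Z_\nu$.

For a uniform seed, $(\alpha_i)_{i\in I}$ is uniform for every $(M-1)$-set $I$. Indeed, the Vandermonde determinant of $I$ divides $b_0$, so $(\wp(i))_{i\in I}$ is uniform on a subgroup containing $b_0\mathbb Z_\nu^I$. The offsets are uniform modulo that subgroup.

**Seeded Alignment Protocol:**

*Step 1:* The user draws a seed uniformly subject to $\alpha_i=-\chi(c_i)$ for all $i\in S\setminus\{W\}$.

*Step 2:* If $\alpha_W=-\chi(c_W)$, the user sends $\perp$. Otherwise, the user sends the seed without the constant coefficient $\wp(0)$.

*Step 3:* The server takes $v_i$ with $\chi(v_i)=\alpha_i-\wp(0)$ and returns $X+V$, where $V=\prod_iv_i\mathbb F_{\sqrt q}$.

*Step 4:* The user decodes as in Section IV-B.

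**Lemma 9.** *Both protocols are PIR-PCSI–II protocols. The first has $U\le M-2$ and $\Delta\ge M-1-O(1/q)$. The second has $U\le M/2-1+O(1/\log_2q)$ and $\Delta\ge K/2-O(q^{-1/2})$.*

*Proof:* In the first protocol, $ZC=(\phi+c_Wg(\omega_W))f(\omega_W)$, so (5) holds whenever $g$ is sent. Both $\phi$ and $g(\omega_W)$ are nonzero, and $c_W$ is independent of $(g,\phi)$. So the additional rejection has conditional probability exactly $1/(q-1)$. Each $g$ is therefore sent with a probability that does not depend on $(W,S)$. There are at most $q^{M-2}$ queries, and $\perp$ has probability $O(1/q)$.

In the second protocol, the prescribed values $-\chi(c_i)$ are independent and uniform. Hence the seed is uniform for every $(W,S)$, and it is independent of $c_W$. Given the seed, $\perp$ has probability exactly $1/\nu$. This proves privacy.

For $Z\in V$, the terms $c_iZ_i$ with $i\in S\setminus\{W\}$ lie in one $\mathbb F_{\sqrt q}$-line of $\mathbb F_q$, since $\chi(c_iv_i)=-\wp(0)$ for all these $i$. The term $c_WZ_W$ lies in a different line, so (5) holds. Finally, $d(V)=K/2$, and there are at most $\nu^{M-2}b_0^K+1$ queries. ∎
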